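# A correction theorem for the sequential prediction of stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** No scheme estimates $P(X_{n+1}=a\mid X_0,\dots,X_n)$ with an error tending to zero almost surely for every finite valued stationary ergodic process. We prove that one fixed scheme does so for every such process after an arbitrarily small fraction of its symbols has been changed by an invertible stationary coding. Hence every ergodic transformation of finite entropy has a finite generator that is predicted consistently at all times. This includes the aperiodic systems of zero entropy, none of whose finite generators has continuous conditional probabilities. We also show that, apart from trivial cases, an equally small change defeats any given scheme, even one that predicts only along stopping times of positive lower density.

## 1. Introduction

An observer sees $X_0^n=(X_0,\dots,X_n)$, a segment of a stationary ergodic process of unknown law, and must estimate the conditional distribution of $X_{n+1}$. Bailey [3] proved that no scheme makes the error tend to zero almost surely for all binary processes (see also Ryabko [17] and Györfi, Morvai and Yakowitz [9]). Morvai and Weiss [14] showed that the Cesàro means of the error in the conditional expectation can be made to vanish for all real valued processes in $L\log^+L$, but not for all integrable ones. Their counterexamples are functions on the adding machine. They also asked whether the errors can be made to vanish along stopping times of density one.

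A stationary process consists of a measure preserving transformation and an observable. Since prediction can fail over a transformation as simple as the adding machine, one would like to know which of the two is responsible. Are there transformations that cannot be predicted pointwise, however they are observed? Are there transformations that can always be predicted?

The closest positive result is also due to Morvai and Weiss [12]. Their scheme is pointwise consistent whenever the conditional law given the infinite past is continuous. However, no aperiodic finite valued process of zero entropy has this property (see Kalikow [10]). Kalikow, Katznelson and Weiss [11] obtained continuity for an extension of any zero entropy system, at the price of adding entropy. Kalikow [10] obtained isomorphic models of positive entropy on a countable alphabet and asked about finite alphabets.

Our main result is that the scheme of [12] is pointwise consistent on a generator of every ergodic system of finite entropy. The generator can be taken arbitrarily close to any given one, on the same alphabet. The statement resembles Menshov's theorem, by which a function acquires a uniformly convergent Fourier series after a change on a set of small measure.

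In zero entropy we replace continuity by slow variation. As the observed past grows, the conditional probabilities change in small steps. These steps are so far apart that the scheme catches up between them, and their squares are not summable, so that in the limit no randomness remains. In positive entropy we use Austin's weak Pinsker theorem [2] repeatedly and obtain continuity itself. That part of the proof also answers Question 2 of [10].

Several ingredients come from elsewhere. Weak biases acting on ever larger scales go back to Bramson and Kalikow [5], and the recovery of a zero entropy process from a noisy past appears in [11]. Stationary codes for noisy channels were developed by Gray, Ornstein and Dobrushin [8]. Iterated weak Pinsker decompositions are studied by Benzoni [4]. The martingale in part I below is a damped form of Arıkan's erasure polarization recursion [1].

The third section gives the opposite result. In every aperiodic system of finite entropy, any given scheme fails on some generator, even if it may skip times, provided that it predicts on a set of positive lower density. In particular, the question of [14] has a negative answer inside each such isomorphism class. The earlier obstruction in [13] concerns schemes that eventually skip no time on Markov chains. Two technical propositions are proved in the Appendix.

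## 2. The main result

Let $A=\{0,\dots,d-1\}$ with $d\ge2$, and let $X=\{X_t\}$ be a two-sided stationary ergodic process with values in $A$. We write $h$ for entropy, in natural logarithms, and $\|\cdot\|$ for the maximum norm on $\mathbb R^A$. Distances between laws are in total variation. Put
$$p_n(a)=P(X_{n+1}=a\mid X_0^n).$$

We recall the scheme of [12]. Take the longest suffix of $X_0^n$ that has length at most $\max(1,\lfloor0.1\log_dn\rfloor)$ and has at least $\lceil\sqrt n\rceil$ earlier occurrences in $X_0^n$. Let $\hat p_n$ be the empirical distribution of the symbols that follow those occurrences. If there is no such suffix, $\hat p_n$ is arbitrary. Part (A) of the theorem in [12] says:

**(C)** If $P(X_0=a\mid X_{-\infty}^{-1})$ has a continuous version for each $a$, then $\|\hat p_n-p_n\|\to0$ almost surely.

**Definition 1.** A *recoding* of $X$ is an $A$-valued process $X'_t=f(T^tX)$, where $T$ is the shift and $f$ is measurable, such that $\sigma(X')=\sigma(X)$ modulo null sets.

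**Theorem 1.** *Let $X$ be stationary and ergodic with values in $A$, and let $\varepsilon>0$. There is a recoding $X'$ of $X$ such that $P(X'_0\ne X_0)<\varepsilon$ and*
$$\lim_{n\to\infty}\big\|\hat p_n(X'_0,\dots,X'_n)-P(X'_{n+1}=\cdot\mid X'_0,\dots,X'_n)\big\|=0\qquad\text{a.s.}$$

**Proof.** Assume $\varepsilon<1/2$. If $X$ is periodic, or if $h(X)=\log d$ so that $X$ is i.i.d., then (C) applies to $X$ itself. Parts I–III treat aperiodic processes of zero entropy. Parts IV–VI treat the case $0<h(X)<\log d$.

**I. Noise made of signs.** Put $\theta_k=1/(2\sqrt{k+1})$ and, for $z=\pm1$,
$$\varphi_{k,z}(c)=c+z\theta_k\,c(1-c).$$
This is an increasing homeomorphism of $[0,1]$ with $|\varphi_{k,z}'-1|\le\theta_k$. Let it act on a probability vector $\pi$ by acting on its partial sums. Then
$$\|\varphi_{k,z}\pi-\pi\|\le\theta_k,\qquad(\varphi_{k,z}\pi)(a)\ge\pi(a)/2.\tag{2.1}$$
Let $[\pi,u]$ be the least $a$ with $u\le\pi(0)+\dots+\pi(a)$. Clearly
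$$[\varphi_{k,z}\pi,u]=[\pi,\varphi_{k,z}^{-1}(u)].\tag{2.2}$$

Given signs $z_{k+1},z_{k+2},\dots$ and $c\in[0,1]$, put $c_k=c$ and $c_j=\varphi_{j,z_j}(c_{j-1})$. Let $\Theta_k(z_{k+1},z_{k+2},\dots)$ be the infimum of those $c$ for which $c_j\to1$. For all sign sequences,
$$\Theta_k(z_{k+1},z_{k+2},\dots)=\varphi_{k+1,z_{k+1}}^{-1}\big(\Theta_{k+1}(z_{k+2},\dots)\big).\tag{2.3}$$

If the signs are independent and fair, then $c_j$ is a bounded martingale. Hence it converges, and $\sum_j\theta_j^2c_{j-1}^2(1-c_{j-1})^2<\infty$ almost surely. Since $\sum\theta_j^2=\infty$, the limit is $0$ or $1$, and it is $1$ with probability $c$. By monotonicity, $P(\Theta_k<c)\le c\le P(\Theta_k\le c)$. So in this case $\Theta_k$ is uniform on $[0,1]$.

**II. The construction in zero entropy.** We construct finite valued stationary processes $s^k$, all factors of $X$, and probability vectors $G_k(\cdot\mid x,z)$. Here $x=(\dots,x_{-2},x_{-1})$ is a past and $z$ is a value of $s^k$. The kernel $G_k$ depends only on $z$ and the last $m_k$ symbols of $x$. Its entries are at least $\delta_k=\varepsilon/(2^{k+1}d)$.

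Start with $s^0=X$ and $m_0=1$. Let $G_0(\cdot\mid x,z)$ be the mixture of the point mass at $z$ and the uniform law, with weights $1-\varepsilon/2$ and $\varepsilon/2$. For $k\ge1$ the process $s^k$ will be sign valued, and
$$G_k(\cdot\mid x,z)=\varphi_{k,z}\,g_k(\cdot\mid x)\tag{2.4}$$
for a kernel $g_k$ depending on the last $m_k$ symbols.

For a $[0,1]$-valued process $U$, the *$k$th recursion* is
$$Y_t=\big[G_k(\cdot\mid Y_{-\infty}^{t-1},s_t^k),\,U_t\big].$$
Call $m_k$ consecutive times with $U_t\le\delta_k$ a *renewal*. During a renewal $Y_t=0$, whatever came before. Thus two sequences that obey the recursion on an interval containing a renewal agree from that renewal to the end of the interval. If renewals occur arbitrarily far in the past, there is exactly one solution.

Let $Y^k$ be the solution when $U$ is i.i.d. uniform and independent of $X$. Given $X$ and $U_{-\infty}^{t-1}$, the law of $Y^k_t$ is the vector $G_k$ that appears in the recursion.

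Suppose that $s^k$ and $G_k$ are defined. Make the following choices in order.

1. Put $n_0=1$. For $k\ge1$ take $n_k\ge\ell_{k-1}+m_k$ and $n_k\ge N(m_k,\delta_{k+1},2\theta_k,2^{-k})$, where $N$ is given by Proposition 1.
2. Take $\eta_k>0$ with $40\eta_k\le\theta_k\delta_k^{\,n_k+1}$ and, for $k\ge1$, $\eta_k\le\eta_{k-1}/2$.
3. Take $R_k$ so that i.i.d. uniform noise has a renewal in $[-R_k,0)$ with probability at least $1-\eta_k$. Put $I_k=[-R_k,n_k]$ and let $\ell_k$ be its number of points.
4. Apply Proposition 2 to the zero entropy system $\sigma(X)$ and the process $Q^k=(s^0,\dots,s^k)$, with
$$C=1/(\theta_{k+1}\delta_k^2),\qquad\lambda=1,\qquad\ell=\ell_k,\qquad\eta=\eta_k/\ell_k.$$
This gives a sign process $s^{k+1}$ and a decoder $\chi$ with window $w$.

The input that we want to give to $\chi$ is
$$V_t=\frac{1_{\{x_t=0\}}-c_t}{\theta_{k+1}c_t(1-c_t)},\qquad c_t=g_{k+1}(0\mid x_{-\infty}^{t-1}).\tag{2.5}$$
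But $g_{k+1}$ is to be defined through $\chi$. We break this circle by restarting the decoder after long runs of zeros.

Let $\tau(x)$ be the least $j\ge0$ for which $x_{-j-L}^{-j-1}=0^L$. If all conditional probabilities of a process are at least $\delta=\delta_{k+1}$, then
$$P(\tau<w)+P(\tau>L')\le w(1-\delta)^L+(1-\delta^L)^{\lfloor L'/L\rfloor}.$$
Choose $L$, and then $L'$, so that this is at most $\eta_k/\ell_k$.

Put $\hat Q^k(x)=\chi(V_{-w}^{-1})$ if $w\le\tau(x)\le L'$. Otherwise let $\hat Q^k(x)$ be a fixed value of $Q^k$. Let $\hat z(x)$ be the last coordinate of $\hat Q^k(x)$, and put
$$g_{k+1}(\cdot\mid x)=G_k(\cdot\mid x,\hat z(x)).\tag{2.6}$$
Since $\tau(x_{-\infty}^{t-1})=\tau(x)+t$ for $-\tau(x)\le t\le0$, this is a definition by induction on $\tau(x)$. The same induction shows that $\hat Q^k$ and $g_{k+1}$ depend only on the last $m_{k+1}=L+L'+m_k$ symbols. Define $G_{k+1}$ by (2.4). By (2.1) its entries are at least $\delta_{k+1}$, and the step is complete.

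For the process $Y^{k+1}$, the variables (2.5) are bounded by $C$ and satisfy $E(V_t\mid X,U_{-\infty}^{t-1})=s_t^{k+1}$. Proposition 2(b) and the choice of $L,L'$ give
$$P\big(\hat Q^k((Y^{k+1})_{-\infty}^{t-1})\ne Q_t^k\text{ for some }t\in I_k\big)\le2\eta_k.\tag{2.7}$$
Also, (2.1), (2.4) and (2.6) give, for $k\ge1$ and all $x,z$,
$$\|G_{k+1}(\cdot\mid x,z)-g_k(\cdot\mid x)\|\le2\theta_k.\tag{2.8}$$

**III. Removing the noise.** We now replace the independent noise by a factor of $X$:
$$U_t^k=\Theta_k(s_t^{k+1},s_t^{k+2},\dots).$$
Apply Proposition 2(a) at the steps $k,k+1,\dots$. It shows that on $I_k$ the joint law of $Q^k,s^{k+1},\dots,s^J$ is within $\sum_{j\ge k}\eta_j\le2\eta_k$ of the law obtained by replacing $s^{k+1},\dots,s^J$ by independent fair signs. The bound persists as $J\to\infty$. By part I, the law of $(Q^k,U^k)$ on $I_k$ is therefore within $2\eta_k$ of the law of $(Q^k,U)$, where $U$ is independent i.i.d. uniform noise.

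In particular, $U^k$ has a renewal in $[-R_k,0)$ with probability at least $1-3\eta_k$. By ergodicity it has renewals arbitrarily far in the past. Let $X^k$ be the solution of the $k$th recursion with noise $U^k$. It is a factor of $X$, and

(2.9) on any $n_k+1$ consecutive times, the laws of $(Q^k,X^k)$ and $(Q^k,Y^k)$ are within $3\eta_k$.

By (2.2), (2.3) and (2.6), the process $X^{k+1}$ obeys the $k$th recursion with noise $U^k$ at every time $t$ at which $\hat z((X^{k+1})_{-\infty}^{t-1})=s_t^k$. Since $n_{k+1}\ge\ell_k+m_{k+1}$, (2.7) and (2.9) show that this holds throughout $I_k$ except with probability $2\eta_k+3\eta_{k+1}\le4\eta_k$. Adding the probability of no renewal, we get
$$P(X^{k+1}\ne X^k\text{ somewhere on }[0,n_k])\le7\eta_k.$$
So $X'_t=\lim_kX_t^k$ exists almost surely. It agrees with $X^k$ on $[0,n_k]$ except with probability $14\eta_k$. Hence

(2.10) on any $n_k+1$ consecutive times, the laws of $(X,X')$ and $(X,Y^k)$ are within $17\eta_k$.

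Taking $k=0$ gives $P(X'_0\ne X_0)\le\varepsilon/2+17\eta_0<\varepsilon$. By (2.7) and (2.10), the first coordinate of $\hat Q^k((X')_{-\infty}^{-1})$ equals $X_0$ with probability tending to one. So $X'$ is a recoding of $X$.

It remains to check the predictions. Let $k\ge1$ and $n_k\le n<n_{k+1}$. Every word of length at most $n_{k+1}+1$ has probability at least $\delta_{k+1}^{\,n_{k+1}+1}$ under $Y^{k+1}$. By (2.10), the conditional laws of the next symbol under $X'$ and under $Y^{k+1}$, given the same word of length $n+1$, differ in each entry by at most
$$34\eta_{k+1}\big/\delta_{k+1}^{\,n_{k+1}+1}\le\theta_k.$$
For $Y^{k+1}$ this conditional law is an average of values of $G_{k+1}$. Since $n\ge m_k$, (2.8) puts it within $2\theta_k$ of $g_k$ evaluated on the last $m_k$ symbols. Thus for $X'$ we always have $\|p_n-g_k\|\le3\theta_k$.

By Proposition 1 applied to $Y^{k+1}$, and by (2.10), the process $X'$ satisfies $\|\hat p_n-g_k\|\le4\theta_k$ for all these $n$, except with probability $2^{-k}+17\eta_{k+1}$. These probabilities are summable and $\theta_k\to0$. The Borel–Cantelli lemma finishes the case of zero entropy.

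**IV. Frames.** From now on $0<h=h(X)<\log d$, and the notation of parts I–III is no longer in force. We use the following results on ergodic systems of finite entropy. Factors are identified with invariant $\sigma$-fields.

**(W)** (Austin [2].) For every $\gamma>0$, a system of positive entropy is the join of independent factors $\mathcal Y$ and $\mathcal B$, with $\mathcal B$ Bernoulli and $0<h(\mathcal Y)<\gamma$. (Positivity is arranged by moving a small Bernoulli factor into $\mathcal Y$.)

**(T)** (Thouvenot [18].) Let $\mathcal B$ be Bernoulli and independent of $\mathcal Y$. Every factor between $\mathcal Y$ and $\mathcal Y\vee\mathcal B$ equals $\mathcal Y\vee\mathcal C$, with $\mathcal C$ Bernoulli, possibly trivial, and independent of $\mathcal Y$.

**(O)** (Ornstein [15]; Burton and Rothstein [6]; see [16], Chapter 7.) Bernoulli systems of equal entropy are isomorphic, and the joinings given by isomorphisms are weakly dense among their ergodic joinings. Mixing finite Markov chains are Bernoulli.

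Put $\beta=\varepsilon/2$ and choose $\alpha>0$ with
$$10\alpha<\beta,\qquad2\alpha<\beta h,\qquad5\alpha\log d<\beta(\log d-h).\tag{2.11}$$
By (W), write $\sigma(X)=\mathcal Y_0\vee\mathcal B_0$ with $0<h(\mathcal Y_0)<\alpha/8$. Let $B$ be an $A$-valued i.i.d. generator of $\mathcal B_0$.

Choose $0<\zeta<\alpha/4$ with $H_2(2\zeta)+2\zeta\log d<\alpha^2/2$, where $H_2$ is the binary entropy function. There are a finite valued $\mathcal Y_0$-measurable process $Q$, an integer $r$ and a function $\psi$ with
$$P\big(X_0\ne\psi(B_{-r}^r,Q_0)\big)<\zeta.$$
Fix an integer $L>2/\zeta$, and then take $n$ large. Put $n'=\lfloor(1-\beta)n\rfloor$ and $M=\lceil\alpha n\rceil$.

Divide time into *frames* of length $n$ or $n+1$, the two lengths being chosen independently with equal probability. Formally, the position $S_t\in\{0,\dots,n\}$ of $t$ in its frame is a stationary mixing Markov chain. A frame has *level* $k\ge1$ if it is preceded by exactly $k-1$ consecutive long frames.

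The positions $0,\dots,L-1$ of a frame hold $0$. The positive multiples of $L$ and the positions $n-1$ and $n$ hold $1$. The word $0^L$ then occurs only at the start of a frame, so $S_t$ can be read from the last $2n$ symbols. For large $n$ there are at most $\zeta n'-2r$ of these fixed positions. The other positions are assigned, from left to right, as follows:

- the *main* positions are those below $n'$;
- next come $M$ *check* positions, which together with the main positions form the *body*;
- next come $M$ *data slots* and $M$ *signal slots*;
- the remaining $M'\ge(\beta-4\alpha)n$ are *tuning* positions.

We now define the contents of a body. For words $\xi,q$ of length $n'$, let $v(\xi,q)$ be the word on the main positions obtained by applying $\psi$, with $0$ used within distance $r$ of the ends.

Take $\xi=B_0^{n'-1}$ and $q=Q_0^{n'-1}$. Then $v$, completed by the fixed symbols, differs from $X_0^{n'-1}$ in at most $2\zeta n'$ places on average. Since $B$ is a factor of $X$, we have $H(\xi\mid X_0^{n'-1})=o(n)$. Fano's inequality therefore gives $H(\xi\mid v)\le\alpha^2n$.

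For each $v$, list the at most $2^M$ words $\xi$ with $P(\xi\mid v)\ge2^{-M}$. By Markov's inequality, the true $\xi$ is missing from its list with probability at most $2\alpha$. If $\xi$ is on the list of $v(\xi,q)$, let $\Gamma(\xi,q)$ be the body consisting of $v(\xi,q)$ and the index of $\xi$ in that list. A body has at least $n'$ positions, so for each $q$ we can extend $\Gamma(\cdot,q)$ to an injection on $A^{n'}$.

Give the frames independent labels $\xi$ with the law of $B_0^{n'-1}$. Fill the tuning positions independently according to a law $\pi$ on $A$, to be chosen later. Let $U$ be i.i.d. uniform on $[0,1]$. All this randomness is independent of $\mathcal Y_0$. We set $\mathcal B_0$ aside until the end of the proof.

A signal slot $t$ of level $k$ is *driven by* a sign process $s$ if it holds the indicator of $\{2U_t\le1+2^{-k}s_t\}$. The signal slots of level $k$ have density $\rho_k=2^{-k}M/(n+\frac12)$, and so do the data slots of that level.

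**V. Filling the slots.** Fix a finite generator $Z$ of $\mathcal Y_0$ and put $s_t^0=Q_t^{t+n'-1}$. At step $k\ge1$ we are given integers $w_1,\dots,w_{k-1}$, a factor $\mathcal Y_{k-1}$ with $0<h(\mathcal Y_{k-1})<\rho_k\log2$, and a finite valued $\mathcal Y_{k-1}$-measurable process $s^{k-1}$. Put
$$W_{k-1}=n+1+w_1+\dots+w_{k-1},\qquad\eta_k=\alpha2^{-k}W_{k-1}^{-3}.$$

Since $S$ is a mixing Markov chain, there is a $\lambda$ such that, given $S_{-\infty}^{t-\lambda}$, the probability that $t$ is a signal slot of level $k$ is within $\rho_k/16$ of $\rho_k$. Let $\gamma=\gamma(2^k/\rho_k,\lambda)$ be as in Proposition 2. By (W), write
$$\mathcal Y_{k-1}=\mathcal Y_k\vee\mathcal B_k,\qquad0<h(\mathcal Y_k)<\min(\gamma,\rho_{k+1}\log2).$$
Choose finite valued processes $b^k$ and $Q^k$, measurable with respect to $\mathcal B_k$ and $\mathcal Y_k$ respectively, so that each of the following holds outside an event of probability $\eta_k$:

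- $s_0^{k-1}$ is a function of $(b_0^k,Q_0^k)$;
- $Z_0$ equals a variable measurable with respect to $\mathcal B_1\vee\dots\vee\mathcal B_k\vee\sigma(Q_0^k)$.

We put $\mathcal B_k$ into the data slots. By (T), the system formed by $S$ and independent fair bits in the data slots of level $k$ is the product of $S$ and a Bernoulli system of entropy $\rho_k\log2$. Adjoin an independent Bernoulli system $\mathcal C_k$ of entropy $\rho_k\log2-h(\mathcal B_k)$. By (O), these slots can be filled with bits $D^k$ that are independent and fair given $S$ and satisfy
$$\sigma(S,D^k)=\sigma(S)\vee\mathcal B_k\vee\mathcal C_k.\tag{2.12}$$
Outside an event of probability $\eta_k$, the variable $b_0^k$ is a function of $(S,D^k)$ on some interval $[-R,R]$. Advance $\mathcal B_k\vee\mathcal C_k$ by $R+1$ steps relative to $S$ before forming $D^k$. This preserves (2.12) and the law of $(S,D^k)$, and it moves the interval into the strict past.

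We put $Q^k$ into the signal slots. Let $V_t=2^k(2x_t-1)/\rho_k$ if $t$ is a signal slot of level $k$ holding $x_t$, and let $V_t=0$ otherwise. If these slots are driven by a $\mathcal Y_k$-measurable sign process, the choice of $\lambda$ gives the hypothesis of Proposition 2(b). That proposition provides such a process $s^k$, and a decoder that recovers $Q_t^k$ from the past with error probability at most $\eta_k$.

Combining these steps gives a function $\Phi_k$ of the strict past. It reads only finitely many values of $S$ and the contents of the level $k$ slots among the last $w_k$ times. If the signal slots of level $k$ are driven by $s^k$, then
$$P\big(\Phi_k(t)\ne s_t^{k-1}\big)\le3\eta_k.\tag{2.13}$$
This completes step $k$.

For $m\ge1$, define $X^m$ by filling the frames in the following order.

1. Slots of level above $m$ hold $1_{\{2U_t\le1\}}$. Data slots of level $k\le m$ hold $D^k$.
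2. Signal slots of level $m$ are driven by $s^m$.
3. For $k=m-1,\dots,1$, signal slots of level $k$ are driven by $\Phi_{k+1}$.
4. A frame with start $t$ and label $\xi$ gets the body $\Gamma(\xi,\Phi_1(t))$.

Suppose that $t$ is not a slot of level $m+1$. Then $X_t^{m+1}=X_t^m$ whenever $\Phi_{m+1}$, evaluated on $X^{m+1}$, equals $s^m$ throughout $(t-W_m,t]$. By (2.13), that condition fails with probability at most $3W_m\eta_{m+1}$. Hence $X'_t=\lim_mX_t^m$ exists almost surely, and $X'$ obeys rule 4 and rule 3 at all levels. The probability that $X'$ and $X^k$ differ in a level $k$ slot among $w_k$ given times is at most
$$w_k\sum_{m\ge k}3W_m\eta_{m+1}\le\frac{3\alpha2^{-k}}{n+1}.\tag{2.14}$$

**VI. Identifying the process.** We first show that (C) applies to $X'$. Define $g(\cdot\mid x)$ according to the position that follows the past $x$:

- after position $n-1$, and in data slots, it is fair on $\{0,1\}$;
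- in the other fixed positions it is a point mass, and in tuning positions it is $\pi$;
- in a signal slot of level $k$ it gives $1$ and $0$ the probabilities $(1\pm2^{-k}\Phi_{k+1})/2$;
- in a body it is the conditional law of the next symbol of $\Gamma(\xi,q)$ given the body so far, where $\xi$ is random and $q$ is the value of $\Phi_1$ at the start of the frame.

Thus $g$ is a sum of functions of finitely many symbols, namely a main term and, for each $k$, a bias term bounded by $2^{-k}$. Extending each term by zero to inadmissible words makes $g$ continuous on all pasts.

Given $\mathcal Y_m$, the frames, labels, tuning symbols, noise and data bits used in $X^m$ retain their joint law. So the conditional law of $X_0^m$ given its past is within $2^{-m}$ of $g$. For any function $f$ of finitely many past symbols with $|f|\le1$,
$$\big|E\,f(X^m)\big(1_{\{X_0^m=a\}}-g(a\mid(X^m)_{-\infty}^{-1})\big)\big|\le2^{-m}.$$
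Letting $m\to\infty$ shows that $g$ is a version of the conditional law of $X'$.

Next we identify the system. The process $X'$ determines $S$ and every $D^k$, and hence every $\mathcal B_k$. By (2.14) it determines $Q_0^k$ with an error probability that tends to zero. So it determines $Z_0$, and therefore $\mathcal Y_0$. Since $\Gamma(\cdot,q)$ is injective, it determines the labels as well.

The rest of the randomness consists of the tuning symbols, the $\mathcal C_k$, and the positions of the $U_t$ relative to $1/2$ and the points $(1\pm2^{-k})/2$. It comes from an independent Bernoulli system of finite entropy. By (T),
$$\sigma(X')=\mathcal Y_0\vee\sigma(S,\xi)\vee\mathcal C,$$
where the three factors are independent and $\mathcal C$ is Bernoulli. The labeled frames form a mixing Markov chain, so $\mathcal D=\sigma(S,\xi)\vee\mathcal C$ is Bernoulli.

Nothing in the construction reads the tuning symbols. Hence $h(X')=h_0+H(\pi)M'/(n+\frac12)$, where $h_0$ does not depend on $\pi$ and
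$$n'h(\mathcal B_0)\le(n+\tfrac12)h_0\le n'h(\mathcal B_0)+(2M+1)\log2.$$
For large $n$, (2.11) gives $h(X')\le(1-\beta)h+2\alpha<h$ when $\pi$ is a point mass. When $\pi$ is uniform it gives
$$h(X')\ge(1-\beta)(h-\alpha/8)+(\beta-4\alpha)\log d-o(1)>h.$$
Choose $\pi$ with $h(X')=h$. Then $h(\mathcal D)=h(\mathcal B_0)$.

Finally, join $\mathcal B_0$ and $\mathcal D$ as follows. Let $B$, $S$ and $\mathcal C$ be independent, and give the frame starting at $t$ the label $B_t^{t+n'-1}$. This joining is ergodic. Take its product with $\mathcal Y_0$. Let $E$ be the event that $S_0<n'$ and that the frame containing $0$, filled with $\Gamma(\xi,s^0_t)$ where $t$ is its start, shows the symbol $X_0$ at time $0$. By the construction of $\Gamma$,
$$P(E^c)\le\beta+2\zeta+2\alpha+o(1)<\beta+3\alpha.$$

The event $E$ is a finite union of intersections of an event in $\mathcal Y_0\vee\mathcal B_0$ with an event in $\mathcal D$. Approximating the former by finite unions of rectangles shows that $P(E)$ is a weakly continuous function of the joining. By (O), the strict inequality also holds for some isomorphism of $\mathcal B_0$ with $\mathcal D$. Together with the identity on $\mathcal Y_0$, this isomorphism realizes $X'$ as a recoding of $X$.

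By (2.13) and (2.14), $P(\Phi_1(t)\ne s_t^0)\le3\alpha/(n+1)$ for $X'$. So time $0$ lies in a frame with a wrong value of $\Phi_1$ at its start with probability at most $3\alpha$. Therefore $P(X'_0\ne X_0)<\beta+6\alpha<\varepsilon$. This proves Theorem 1. ∎

**Remark 1.** By Krieger's generator theorem, Theorem 1 applies to every ergodic transformation of finite entropy. On such a system any $f\in L^p$, $1\le p<\infty$, can be approximated by a generating function with finitely many values. Hence the observables for which
$$\sum_aa\,\hat p_n(a)-E(X_{n+1}\mid X_0^n)\to0\qquad\text{a.s.}$$
are dense in $L^p$. Here one may use for $d$ the number of distinct values seen so far. In particular, such observables lie arbitrarily close in $L^1$ to the counterexamples of [14].

**Remark 2.** The scheme does not depend on the process. The recoding depends on the law of $X$ and uses both past and future. No rate of convergence is asserted.

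## 3. No isomorphism class is safe

We now show that the choice of generator in Theorem 1 matters in every aperiodic system.

**Definition 2.** A *selective scheme* assigns to each word $x_0^n$ either a probability vector $\tilde p_n$ on $A$ or a refusal to predict. The times at which it gives a vector are its *prediction times*.

This is the same as estimation along an increasing sequence of stopping times.

**Theorem 2.** *Let $X$ be aperiodic, stationary and ergodic with $h(X)<\log d$, and let $\varepsilon>0$. For every selective scheme there is a recoding $X'$ of $X$, with $P(X'_0\ne X_0)<\varepsilon$, on which almost surely either the prediction times have lower density zero or*
$$\limsup\|\tilde p_n-p_n\|\ge1-\frac1d$$
*along the prediction times.*

The constant is sharp, since the uniform vector never errs by more than $1-1/d$.

**Proof.** **I. A category argument.** Let $\mathcal J$ be the weak closure of the set of ergodic laws of pairs $(X,Y)$ in which $Y$ is $A$-valued and $h(Y)>h(X)$. The residual form of Krieger's theorem says that $Y$ is a recoding of $X$ for a residual set of laws in $\mathcal J$. See [6], Section 7.5 of [16], or Theorem 3.1 of [7].

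Replace each symbol of $X$ by a uniform letter, independently with probability $\omega>0$. The resulting process has entropy at least $(1-\omega)h(X)+\omega\log d>h(X)$. So the open set $\{P(Y_0\ne X_0)<\varepsilon\}$ in $\mathcal J$ is nonempty.

Run the scheme on $Y$. Let $E_j$ be the event that at least one of the following occurs:

- for some $N\ge j$ there are fewer than $N/j$ prediction times below $N$;
- at some prediction time $n\ge j$ the error exceeds $1-1/d-1/j$.

Let $\mathcal O_j\subset\mathcal J$ be the set of laws with $P(E_j)>1-2^{-j}$. It is open, because membership in $E_j$ is witnessed by a finite word, and conditional probabilities are continuous in the law at words of positive probability. If every $\mathcal O_j$ is dense, Baire's theorem and the Borel–Cantelli lemma give the result.

**II. The perturbation.** Take an ergodic pair $(X,Y)$ with $h(Y)>h(X)$. After adding a little noise as above, we may assume that $P(Y_0=a\mid Y_{-\infty}^{-1})\le1-c$ for all $a$ and some $c>0$.

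Fix $K$ with $e^{-K/(2j)}<2^{-j-2}$. For large $N$, put $\kappa=K/N$ and $\ell=\lceil\log^2N\rceil$. Let $F:A^\ell\to A\cup\{*\}$ be a random function, independent of $(X,Y)$. Its values are independent, and each letter of $A$ has probability $\kappa$.

Write $u_t=Y_{t-\ell+1}^t$, and say that $t$ *fires* if $F(u_t)\ne*$. Put $Y'_{t+1}=F(u_t)$ if $t$ fires, and $Y'_{t+1}=Y_{t+1}$ otherwise. Write $u'_t=(Y')_{t-\ell+1}^t$. For each fixed $F$ the pair $(X,Y')$ is ergodic. Let $p_t$ be the conditional law of $Y'_{t+1}$ given $(Y')_0^t$ for that $F$. Probabilities below are also averaged over $F$.

Let $G$ be the event that any two of the words $u_t$, $-\ell\le t\le N$, differ in at least two places. Then
$$P(G^c)\le(N+\ell+1)^2\ell(1-c)^{\ell-1}=o(N^{-2}).$$
Given a realization of $Y$ in $G$, the values $F(u_t)$ are independent.

**III. The true law sees the firings and the scheme does not.** Let $\ell\le t<N$. If $u'_t\ne u_t$, some time in $[t-\ell,t)$ has fired. If exactly one has fired and $G$ occurs, then $u'_t$ is none of the words $u_i$, $-\ell\le i\le N$, so $F(u'_t)$ is a fresh value of $F$. Hence
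$$P\big(F(u'_t)\ne*,\ u'_t\ne u_t\big)\le P(G^c)+(\ell d\kappa)^2+\ell(d\kappa)^2=o(1/N).$$
If $F(u'_t)\ne*$ and $u'_t=u_t$, then $Y'_{t+1}=F(u'_t)$. It follows that
$$E\sum_{\ell\le t<N}1_{\{F(u'_t)\ne*\}}\big(1-p_t(F(u'_t))\big)=o(1).$$
The probability of two firings within distance $\ell$ in $[0,N]$ is also $o(1)$. So, with probability $1-o(1)$, every firing time $t\in[\ell,N)$ has $u'_t=u_t$ and $p_t(F(u_t))>1-1/j$.

At a prediction time $t$, let $a_t$ be the first letter with $\tilde p_t(a_t)\le1/d$. Condition on a realization of $Y$ in $G$ and on the values $F(u_i)$, $-1\le i<t$. These determine $(Y')_0^t$, and the conditional probability that $F(u_t)=a_t$ is $\kappa$. Hence the probability that there are at least $N/(2j)$ prediction times in $[\ell,N)$, with $F(u_t)\ne a_t$ at all of them, is at most $P(G^c)+e^{-K/(2j)}$.

Together these estimates give $P(E_j^c)<2^{-j-1}$ for $Y'$ when $N$ is large. Moreover, $P(Y'_0\ne Y_0)\le d\kappa$. By Markov's inequality, some fixed $F$ has $P(E_j^c)<2^{-j}$ and $P(Y'_0\ne Y_0)\le2d\kappa$. As $N\to\infty$, the law of $(X,Y')$ tends to that of $(X,Y)$, and Fano's inequality gives $h(Y')>h(X)$. Thus $\mathcal O_j$ is dense. ∎

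## Appendix

The first proposition is a uniform version of the estimate used in [12].

**Proposition 1.** *For $m\ge1$ and $\delta,\theta,\eta>0$ there is an $N=N(m,\delta,\theta,\eta)$ with the following property. Let $Y$ be stationary. Suppose that $P(Y_0=\cdot\mid Y_{-\infty}^{-1})$ has entries at least $\delta$ and lies within $\theta$ of a kernel $g(\cdot\mid Y_{-m}^{-1})$. Then, with probability at least $1-\eta$,*
$$\|\hat p_n-g(\cdot\mid Y_{n-m+1}^n)\|\le2\theta\qquad\text{for all }n\ge N.$$

**Proof.** The segment $Y_0^{n-1}$ contains $\lfloor n/m\rfloor$ disjoint blocks of length $m$. Each equals a given word with conditional probability at least $\delta^m$. By Azuma's inequality, the probability that some word of length $m$ occurs fewer than $\lceil\sqrt n\rceil$ times is exponentially small in $n$, uniformly in $Y$. Outside this event, and for large $n$, the suffix used by the scheme has length at least $m$.

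Fix a word $u$ and a letter $a$. Consider the successive times $t\ge|u|$ with $Y_{t-|u|}^{t-1}=u$. Along them, the variables $1_{\{Y_t=a\}}-P(Y_t=a\mid Y_{-\infty}^{t-1})$ are bounded martingale differences. The average of the first $J$ exceeds $\theta$ in absolute value with probability at most $2e^{-\theta^2J/2}$.

Summing over $a$, over $|u|\le0.1\log_dn$ and over $\sqrt n\le J\le n$ gives $O(n^2e^{-\theta^2\sqrt n/2})$. Outside all these events, $\hat p_n$ is within $\theta$ of an average of conditional laws, each of which is within $\theta$ of $g(\cdot\mid Y_{n-m+1}^n)$. The bounds are summable in $n$ and do not depend on $Y$. ∎

The second proposition is a random coding argument in the spirit of [8]. It produces a signal that looks locally like independent noise and yet announces a given process in advance.

**Proposition 2.** *For $C\ge1$ and an integer $\lambda\ge1$, put $\gamma(C,\lambda)=1/(2048\lambda C^2)$. Let $\mathcal Y$ be an aperiodic ergodic system with $h(\mathcal Y)<\gamma(C,\lambda)$. Let $Q$ be a finite valued $\mathcal Y$-measurable stationary process, and let $\ell\ge1$ and $\eta>0$. There are a $\mathcal Y$-measurable stationary sign process $s$, an integer $w$ and a function $\chi$ with the following properties.*

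*(a) On $\ell$ consecutive times, the law of $(Q,s)$ is within $\eta$ of the law of $Q$ together with independent fair signs.*

*(b) Let $V$ be any process, on an extension of the probability space, such that $|V_t|\le C$ and*
$$\big|E(V_t\mid\mathcal Y,V_{-\infty}^{t-\lambda})-s_t\big|\le1/16\qquad\text{for all }t.$$
*Then $P(\chi(V_{-w}^{-1})\ne Q_0)\le\eta$.*

**Proof.** Write $\gamma=\gamma(C,\lambda)$ and let $N$ be a large multiple of $\lambda$. By the Shannon–McMillan theorem, there is a set $\mathcal W$ of at most $e^{2\gamma N}$ words with $P(Q_0^{2N-1}\in\mathcal W)=1-o(1)$. Give every word $u$ of length $2N$ an independent uniform codeword $c_u\in\{-1,1\}^N$. The code has the following two properties with probability $1-o(1)$.

First, for $u,v\in\mathcal W$ and $|j|<N$, unless $u=v$ and $j=0$,
$$\Big|\sum_ic_u(i)c_v(i+j)\Big|\le N/8.\tag{A.1}$$
The sum runs over the overlap, and its terms are independent fair signs. Hoeffding's inequality bounds the total probability of failure by $4Ne^{4\gamma N-N/128}=o(1)$.

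Second, let $u=Q_0^{2N-1}$ and let $i$ be uniform on $[0,N-\ell]$. The law of the pair of blocks of length $\ell$ starting at $i$ in $u$ and in $c_u$ is within $\eta/2$ of the product law in (a). Indeed, for fixed $u$, the frequency of a given pair of blocks has variance $O(\ell/N)$ over the choice of the code. Its mean is $2^{-\ell}$ times the frequency of the first block.

Fix a code with both properties. By the strong form of Rokhlin's lemma, $\mathcal Y$ contains a tower of height $N$ that covers all but measure $N^{-2}$ and whose base is independent of $Q_0^{2N-1}$. Call the times of visits to the base *starts*. For a start $b$, put $s_{b+i}=c_u(i)$ for $0\le i<N$, where $u=Q_b^{b+2N-1}$. Put $s_t=1$ off the tower. The second property of the code gives (a) for large $N$.

Put $w=2N$. The decoder examines all pairs $(b',u')$ with $-2N<b'\le-N$ and $u'\in\mathcal W$. If exactly one satisfies
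$$\sum_{i=0}^{N-1}c_{u'}(i)V_{b'+i}>N/2,$$
it returns the symbol of $u'$ in position $-b'$. Otherwise it returns a fixed value.

With probability $1-o(1)$, all times in $[-3N,N]$ lie in the tower and all starts in $[-4N,N]$ have their words in $\mathcal W$. There is then exactly one start $b\in(-2N,-N]$; let $u$ be its word. The sum $\sum_ic_{u'}(i)s_{b'+i}$ equals $N$ for $(b',u')=(b,u)$. For every other pair it is at most $N/4$, by (A.1), because the interval $[b',b'+N)$ meets at most two codewords.

Put $\Delta_t=V_t-E(V_t\mid\mathcal Y,V_{-\infty}^{t-\lambda})$. Along each residue class modulo $\lambda$ these are martingale differences bounded by $2C$. Azuma's inequality gives
$$P\Big(\Big|\sum_ic_{u'}(i)\Delta_{b'+i}\Big|\ge N/8\Big)\le2\lambda e^{-N/(512\lambda C^2)}=2\lambda e^{-4\gamma N}.$$
There are at most $Ne^{2\gamma N}$ pairs. So with probability $1-o(1)$, uniformly in $V$, replacing $s$ by $V$ changes each sum by less than $3N/16$. Then only $(b,u)$ passes the test, and the decoder returns $Q_0$. ∎
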